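\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\textbf{The Kimeldorf--Wahba correspondence for constrained interpolation: a sharp threshold for Bayes estimators}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Bay, Grammont and Maatouk proved that the Maximum \textit{A Posteriori} (MAP) estimator of a constrained Gaussian process, discretized with mesh $\delta$, converges to the constrained interpolant of least norm in the Reproducing Kernel Hilbert Space (RKHS). The MAP estimator is the limiting case $r=0$ of the Bayes estimator that maximizes the posterior probability of a uniform error at most $r$. We determine the tolerances $r$ for which the correspondence holds. For a Mat\'ern kernel of smoothness $\nu$ and an active monotonicity ($q=1$) or convexity ($q=2$) constraint, it holds as $\delta,r\to0$ if and only if $\nu>q$ or $r=o(\delta^q)$. If $\nu\le q$ and $r\sim\lambda\delta^q$ on equispaced knots, with $\lambda$ below an explicit bound, the limit is instead the optimal interpolant under the stronger constraint $h^{(q)}\ge2^q\lambda$. We also show that the optimal values of the Bayesian and deterministic problems differ by the exact order $\min\{r\delta^{-q},\,r^{1-q/\nu}(\log 1/r)^{q/(2\nu)}\}$, whenever this quantity is small.

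\bigskip
\noindent\textbf{Keywords: correspondence; constrained interpolation; Gaussian process; Bayes estimator; Mat\'ern kernel; entropic repulsion}

\section{Introduction}

Let $y$ be an unknown function on $[0,1]$, with known values $y(x^{(i)})=y_i$ at design points $x^{(1)}<\dots<x^{(n)}$. Write $I$ for the set of continuous functions taking these values. If the prior on $y$ is the law of a centered Gaussian process $Y$ with covariance $K$, then the posterior mean
\[
\kappa(x):=\EE\big(Y(x)\mid Y\in I\big)
\]
is the element of least norm of $H\cap I$, where $H$ is the RKHS of $K$. This is the correspondence of Kimeldorf and Wahba \cite{KW}.

When $y$ is also known to lie in a closed convex set $C$, the deterministic side of the correspondence becomes
\begin{equation}\tag{$P$}
h_{opt}:=\arg\min_{h\in H\cap C\cap I}\|h\|_H^2 .
\end{equation}
On the Bayesian side, Bay, Grammont and Maatouk \cite{BGM} replace $Y$ by its piecewise linear interpolant $Y^N=\pi_NY$, on nested subdivisions with mesh $\delta_N\to0$. They let $\hat y_N$ maximize the density of $Y^N$ given $Y^N\in C\cap I$. Their main theorem states that $\hat y_N\to h_{opt}$ uniformly if $Y$ is continuous, $K$ is definite, $C$ is closed under pointwise convergence, and
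\[
\text{(H1)}\ \ I\text{ meets the interior of }H\cap C\text{ in }H,\qquad
\text{(H2)}\ \ \pi_N(C)\subset C .
\]
The theorem has been developed further in \cite{BGM2}, and extended to noisy data \cite{BG} and to adaptively chosen knots in several variables \cite{BLR}. Error bounds for noisy data are given in \cite{GBL}.

All these results concern the maximum of a density. The Bayes estimator behind this maximum corresponds to the loss $\mathbf 1\{\|f-y\|_\infty>r\}$, where $r>0$ is a tolerance:
\begin{equation}\label{bayes}
\hat y_{N,r}\in\arg\max_f\ \PP\big(\|Y^N-f\|_\infty\le r\mid Y^N\in C\cap I\big).
\end{equation}
Without constraints, the posterior mean of $Y^N$ solves \eqref{bayes} for every $r$, so the classical correspondence does not depend on the tolerance. With constraints, $\hat y_N$ is the limit of $\hat y_{N,r}$ as $r\to0$ for fixed $N$ (see \cite{BD} for such limits). The theorem of \cite{BGM} therefore computes the iterated limit $\lim_N\lim_r\hat y_{N,r}$, and it does not say how small $r$ must be compared with $\delta_N$.

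The theory of small-ball modes does not answer this question either, since it lets $r\to0$ for one fixed measure. It covers Gaussian priors with continuous likelihoods \cite{DLSV,Lam}, and Clason et al.\ \cite{CHKP} adapted it to hard bounds, where the best ball need not be centered at the maximum of the density. For a different discretization and sufficiently smooth kernels, convergence of constrained posterior laws is proved in \cite{Jen}.

We find the exact range of validity of the correspondence. For kernels of Mat\'ern type with smoothness $\nu$, and an active constraint $h^{(q)}\ge0$ with $q\in\{1,2\}$, we prove that for $r_N\to0$
\[
\hat y_{N,r_N}\longrightarrow h_{opt}
\qquad\Longleftrightarrow\qquad
\nu>q\quad\text{or}\quad r_N=o(\delta_N^q).
\]
The case $r_N=0$ is the conclusion of \cite{BGM}. We also identify the limit on the threshold, and give matching upper and lower bounds for the effect of $r$ on the optimal value, uniformly in $N$. The mechanism is a form of the entropic repulsion known for random surfaces \cite{BDZ}: the best ball moves away from the boundary of $C$ to leave room for the fluctuations it contains.

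Section~\ref{fin} contains two inequalities for finite-dimensional processes, with constants that do not depend on the dimension. Section~\ref{main} first extends the theorem of \cite{BGM} to small tolerances for general $K$ and $C$, and then proves the sharp results. Section~\ref{ill} gives two examples.

\section{Bayes estimators for finite-dimensional Gaussian processes}\label{fin}

Let $E=\cC^0([0,1])$, with the uniform norm $\|\cdot\|$ and closed balls $B(f,r)$. In this section, $Y^N$ is any centered Gaussian process whose RKHS $H_N\subset E$ has finite dimension. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $H_N$, and fix $c_K$ with $\|h\|\le c_K|h|$ on $H_N$.

Suppose that $I_N:=H_N\cap I$ is nonempty. Let $V_N$ be the direction of this affine space and $\kappa_N\perp V_N$ its element of least norm. Given the data, $Y^N$ has law $P_N=\gamma(\cdot-\kappa_N)$, where $\gamma$ is the standard Gaussian measure on $V_N$. Put $B_r:=V_N\cap B(0,r)$.

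Let $C\subset E$ be closed and convex, with $P_N(C)>0$. The MAP estimator $\hat y_{N,0}:=\hat y_N$ is the element of least norm of $I_N\cap C$. For $r>0$, the function $f\mapsto P_N(C\cap B(f,r))$ is upper semicontinuous on $H_N$ and vanishes at infinity. We denote by $\hat y_{N,r}$ any of its maximizers, and set
\[
A_{N,r}:=I_N\cap C\cap B(\hat y_{N,r},r).
\]
The optimal values of the Bayesian and deterministic problems are compared through
\[
\cE_N(r):=|\kappa_N|^2-2\log\frac{P_N(A_{N,r})}{\gamma(B_r)},\qquad \cE_N(0):=|\hat y_N|^2 .
\]

We use three classical facts about compact sets $S\subset V_N$ and vectors $h\in V_N$:
\begin{gather}
\gamma(S)\le\gamma\big(\tfrac12(S-S)\big),\label{PL}\\
\gamma(S-h)=\int_S e^{(h,v)-|h|^2/2}\,d\gamma(v),\label{CM}\\
\gamma(S+h)\ge e^{-|h|^2/2}\gamma(S)\quad\text{if }S=-S.\label{sym}
\end{gather}
The first follows from the Pr\'ekopa--Leindler inequality \cite{Pre}, the second is a change of variables, and the third follows from the second by Jensen's inequality.

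Call $A\subset I_N$ an \emph{$r$-set} if it is compact and convex, has $P_N(A)>0$, and lies in some ball $B(f,r)$. We write $P_A=P_N(\cdot\mid A)$, $\EE_A$ for the corresponding expectation, and $m_A\in A$ for the mean of $P_A$. The \emph{defect} of $A$ is
\[
\eps(A):=\log\frac{\gamma(B_r)}{P_N(A)}-\frac12|m_A-\kappa_N|^2 .
\]
Part (i) below is a barycentric form of the Anderson-type inequality \cite[Proposition 3.1]{Lam}.

\begin{prop}\label{p1}
\begin{enumerate}
\item[(i)] Every $r$-set $A$ satisfies $\eps(A)\ge0$.
\item[(ii)] For $A=A_{N,r}$ we have $\cE_N(r)=|m_A|^2+2\eps(A)\ge\cE_N(0)$, and
\[
\|\hat y_{N,r}-\hat y_N\|\le r+c_K\big(\cE_N(r)-\cE_N(0)\big)^{1/2}.
\]
\item[(iii)] If $h\in I_N$, $S=-S\subset B_r$ is compact and $h+S\subset C$, then
\[
\cE_N(r)\le|h|^2-2\log\gamma(S\mid B_r).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Put $A_0=A-m_A$. Formula \eqref{CM}, with $S=A-\kappa_N$ and $h=m_A-\kappa_N$, gives $\eps(A)=\eps_1+\eps_2$, where
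\begin{equation}\label{split}
\eps_1=\log\int e^{(m_A-\kappa_N,\,u-m_A)}\,dP_A(u),\qquad
\eps_2=\log\frac{\gamma(B_r)}{\gamma(A_0)} .
\end{equation}
Here $\eps_1\ge0$ by Jensen's inequality. Also $\eps_2\ge0$ by \eqref{PL}, since $\frac12(A_0-A_0)\subset B_r$. This proves (i).

The identity in (ii) follows from $\kappa_N\perp V_N$. As $m_A\in I_N\cap C$ and $\hat y_N$ is the projection of $0$ on this convex set,
\[
|m_A-\hat y_N|^2\le|m_A|^2-|\hat y_N|^2\le\cE_N(r)-\cE_N(0).
\]
Together with $\|m_A-\hat y_{N,r}\|\le r$, this gives (ii). For (iii), note that $P_N(A_{N,r})\ge P_N(h+S)$ and apply \eqref{sym}.
\end{proof}

The next proposition says that the mean of an $r$-set with small defect stays away from every supporting hyperplane. The quantile computation in its proof is the one used for the stability of the one-dimensional Pr\'ekopa--Leindler inequality by Ball and B\"or\"oczky \cite{BB}.

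\begin{prop}\label{p2}
Let $A$ be an $r$-set with $\eps(A)\le1/8$, and let $D$ be a linear form on $H_N$ that is nonnegative on $A$. Then
\[
\gamma\big(|D|>26\,D(m_A)\ \big|\ B_r\big)\le2\eps(A).
\]
\end{prop}

\begin{proof}
We may assume that $D$ does not vanish identically on $V_N$. It suffices to prove the bound $2\eps$ for any $\eps\in(0,1/8]$ with $\eps\ge\eps(A)$. Put $a=D(m_A)$. Let $p$ and $Q$ be the density and the quantile function of $D$ under $\gamma(\cdot\mid A_0)$, and put $w=Q(1/2)-Q(0)$.

Let $P'$ be the translate of $\gamma(\cdot\mid A_0)$ by $m_A$. The relative entropy of $P_A$ with respect to $P'$ is the number $\eps_1\le1/8$ of \eqref{split}. By the inequalities of Pinsker and Markov,
\[
P'(D>4a)\le\tfrac14+P_A(D>4a)\le\tfrac12 .
\]
Since $D\ge0$ on $A$, it follows that $w\le4a$.

Let $\bar p$ be the density of $D$ under $\gamma(\cdot\mid B_r)$. The Pr\'ekopa--Leindler inequality, applied to sections of $A_0$, $-A_0$ and $B_r$ by level sets of $D$, gives
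\[
\bar p\Big(\frac{s-s'}2\Big)\ge e^{-\eps}\sqrt{p(s)p(s')}.
\]
Take $s=Q(t)$ and $s'=Q(1-t)$, and recall that $Q'=1/p(Q)$. As $\int\bar p=1$, a change of variables gives
\[
\int_0^1\frac{Q'(t)+Q'(1-t)}{2\sqrt{Q'(t)Q'(1-t)}}\,dt\le e^\eps\le1+2\eps .
\]
The integrand is at least $1$. It is at least $5/4$ on $U=\{t>1/2:Q'(t)>4Q'(1-t)\}$ and on $1-U$. Hence $U$ has Lebesgue measure at most $4\eps$.

The density $p$ is log-concave, so $G=1/Q'$ is concave: its derivative is $(\log p)'(Q)$. Therefore $G\le2G(1/2)$, which gives $1/G(1/2)\le4w$. Also $G(t)\ge2(1-t)G(1/2)$ for $t\ge1/2$, so that $Q'(t)\le2w/(1-t)$ there. Integrating $Q'$ separately outside $U$ and on $U$, we obtain
\[
Q(1-\eps)-Q(1/2)\le4w+4\eps\cdot\frac{2w}\eps=12w .
\]
Thus $D$ varies by at most $13w\le52a$ on $A'=A_0\cap\{D\le Q(1-\eps)\}$. By \eqref{PL},
\[
\gamma\big(B_r\cap\{|D|\le26a\}\big)\ge\gamma(A')\ge(1-\eps)e^{-\eps}\gamma(B_r)\ge(1-2\eps)\gamma(B_r).\qedhere
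\]
\end{proof}

\section{The main result}\label{main}

\subsection{Discretization of the process and of the constraints}

For each $N$, take knots $0=t_0<\dots<t_N=1$ with largest spacing $\delta=\delta_N\to0$. Let $\varphi_j$ be the hat functions, $\pi_Nf=\sum_jf(t_j)\varphi_j$, and $Y^N=\pi_NY$. The kernel is assumed definite. As in \cite{BGM}, $H_N$ is the span of the $\varphi_j$, and
\begin{equation}\label{norm}
|v|=\min\{\|h\|_H:\ h\in H,\ \pi_Nh=v\}.
\end{equation}
We can take $c_K=\max_xK(x,x)^{1/2}$. Since $H_N\cap B(f,r)\subset B(\pi_Nf,r)$, nothing is lost in \eqref{bayes} by taking $f\in H_N$.

Proposition~\ref{p1} already extends the theorem of \cite{BGM} to positive tolerances.

\begin{prop}\label{p3}
Assume the hypotheses of \cite{BGM} recalled in the introduction, with the design points among the knots. Let $g$ be a point given by \emph{(H1)}, and let $\rho_N$ be the largest $\rho\le1$ such that $H_N\cap B(\pi_Ng,\rho)\subset C$. Then $\rho_N>0$ and, for $r\le\rho_N$,
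\[
\|\hat y_{N,r}-\hat y_N\|\le r+c_K\|g\|_H\sqrt{r/\rho_N}.
\]
In particular, $\hat y_{N,r_N}\to h_{opt}$ in $E$ whenever $r_N=o(\rho_N)$.
\end{prop}

\begin{proof}
By (H1), (H2) and \eqref{norm}, $\pi_Ng$ is interior to $H_N\cap C$. Hence $\rho_N>0$ and $P_N(C)>0$. With $t=r/\rho_N$, the function $h=(1-t)\hat y_N+t\pi_Ng$ satisfies $h+B_r\subset C$ and $|h|^2\le\cE_N(0)+t\|g\|_H^2$. Apply Proposition~\ref{p1}, and then the theorem of \cite{BGM}.
\end{proof}

For a boundedness constraint, $g$ lies strictly between the bounds. Then $\inf_N\rho_N>0$, and every sequence $r_N\to0$ is allowed. From now on, $C$ is the set of continuous nondecreasing functions ($q=1$) or of continuous convex functions ($q=2$). We replace the hypotheses of \cite{BGM} by the following ones.
\begin{enumerate}
\item[(A1)] $H$ is the Sobolev space $W^{\nu+1/2,2}(0,1)$, with an equivalent norm, for some $\nu>0$.
\item[(A2)] All spacings $t_{j+1}-t_j$ are at least $\delta_N/\varrho$, for a fixed $\varrho$.
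\item[(A3)] The data are strictly increasing ($q=1$) or strictly convex ($q=2$):
\[
\theta_*:=q!\,\min_i\,[x^{(i)},\dots,x^{(i+q)}]y>0 .
\]
\end{enumerate}
The brackets denote divided differences, and $\theta_*=\infty$ if $n\le q$. Assumption (A1) holds for the Mat\'ern kernel of smoothness $\nu$ \cite{VZ}, but it does not require stationarity. The subdivisions need not be nested and need not contain the design points. For lower bounds we also assume that the constraint is active:
\begin{enumerate}
\item[(A4)] $\kappa\notin C$.
\end{enumerate}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $K$, $q$, $\varrho$ and the data, unless stated otherwise.

For $0\le j\le N-q$, put $D_jf=q!\,[t_j,\dots,t_{j+q}]f$. If $f\in\cC^q$, this is a value of $f^{(q)}$ on $[t_j,t_{j+q}]$. A function $v\in H_N$ belongs to $C$ if and only if $D_jv\ge0$ for all $j$. Its derivative of order $q$, in the sense of distributions, satisfies
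\begin{equation}\label{dist}
\langle v^{(q)},\psi\rangle=\sum_j\frac{t_{j+q}-t_j}{q}\,\psi(s_j)\,D_jv,\qquad\psi\in\cC_c^\infty(0,1),
\end{equation}
for some points $s_j\in[t_j,t_{j+1}]$.

For $\theta\ge0$, let $C_\theta=\{f\in E:f^{(q)}\ge\theta\text{ as a distribution}\}$. For $\theta<\theta_*$, Lemma~\ref{l1} below shows that the problem
\begin{equation}\tag{$P_\theta$}
h_\theta:=\arg\min_{h\in H\cap C_\theta\cap I}\|h\|_H^2
\end{equation}
has a unique solution. In particular $h_0=h_{opt}$.

\subsection{Asymptotic analysis}

The effect of the tolerance is measured by
\[
\tau=\tau(N,r):=\min\Big\{r\delta_N^{-q},\ r^{1-q/\nu}\big(\log\tfrac1r\big)^{q/(2\nu)}\Big\},\qquad0<r\le e^{-1}.
\]
Note that $r\le\tau$, and that the second term is at least $1$ if $\nu\le q$.

\begin{thm}\label{t1}
Assume \emph{(A1)--(A3)}. There are $N_0$ and $r_0,\tau_0>0$ such that the following holds for all $N\ge N_0$ and $0<r\le r_0$.
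\begin{enumerate}
\item[(i)] If $\tau\le\tau_0$, then $\cE_N(r)-\cE_N(0)\lesssim\tau$ and $\|\hat y_{N,r}-\hat y_N\|\lesssim\sqrt\tau$.
\item[(ii)] Under \emph{(A4)}, $\cE_N(r)-\cE_N(0)\gtrsim\min(\tau,1)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Lemma~\ref{l1}(ii), with $\theta=0$, gives $\alpha>0$ and, for large $N$, functions
\begin{equation}\label{slater}
g_N\in I_N,\qquad\min_jD_jg_N\ge\alpha,\qquad|g_N|\lesssim1 .
\end{equation}
In particular $P_N(C)>0$. Let $S$ and $c_1$ be as in Lemma~\ref{l2}(i), and choose $\tau_0<\min(1,\alpha/c_1)$. With $t=c_1\tau/\alpha$, the function $h=(1-t)\hat y_N+tg_N$ satisfies $D_jh\ge c_1\tau$ for all $j$, so $h+S\subset C$. By Proposition~\ref{p1}(iii),
\[
\cE_N(r)-\cE_N(0)\le t|g_N|^2-2\log(1-r)\lesssim\tau .
\]
The second estimate follows from Proposition~\ref{p1}(ii).

(ii) Let $m$ and $\eps$ be the mean and the defect of $A_{N,r}$, and put $a=\min_jD_jm\ge0$. Take $w$ from Lemma~\ref{l1}(iv), and put $w_N=T_Nw\in I_N$. By Lemma~\ref{l1}(i) and (iii), there is a constant $M>0$ such that, for large $N$,
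\[
\max_j|D_jw_N|\le M,\qquad|\hat y_N|^2-|w_N|^2\gtrsim1 .
\]
The function $(Mm+aw_N)/(M+a)$ lies in $I_N\cap C$. Hence $(M+a)|\hat y_N|^2\le M|m|^2+a|w_N|^2$, and so $|m|^2-|\hat y_N|^2\gtrsim a$. Proposition~\ref{p1}(ii) gives
\[
\cE_N(r)-\cE_N(0)\gtrsim a+\eps .
\]
If $\eps>1/8$, we are done. Otherwise, apply Proposition~\ref{p2} to a form $D_j$ with $D_jm=a$, and compare with Lemma~\ref{l2}(ii). For every $\ell$ with $\delta\le\ell\le\max(\delta,r^{1/\nu})$, either $26a\ge c_2r\ell^{-q}$ or $\eps\gtrsim\exp(-c_3r^2\ell^{-2\nu})$. Therefore
\begin{equation}\label{low}
\cE_N(r)-\cE_N(0)\gtrsim\min\big\{r\ell^{-q},\ \exp(-c_3r^2\ell^{-2\nu})\big\}.
\end{equation}

If $\nu\le q$, take $\ell=\max(\delta,r^{1/\nu})$. The first term in \eqref{low} is at least $\min(\tau,1)$, and the second is at least $e^{-c_3}$.

If $\nu>q$, put $\eta=(1-q/\nu)/(2c_3)$ and
\[
\ell=\max\Big\{\delta,\ \Big(\frac{r^2}{\eta\log(1/r)}\Big)^{1/(2\nu)}\Big\}.
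\]
This choice is allowed once $\eta\log(1/r_0)\ge1$. Then $r\ell^{-q}\asymp\tau$, and the second term in \eqref{low} is at least $r^{(1-q/\nu)/2}\gtrsim\tau$.
\end{proof}

Theorem~\ref{t1} determines when the optimal values agree in the limit. The main theorem shows that the same condition governs the estimators themselves.

\begin{thm}[\textbf{Range of validity of the correspondence}]\label{t2}
Assume \emph{(A1)--(A3)}, and let $r_N\ge0$ tend to $0$. The following statements hold for any choice of the maximizers $\hat y_{N,r_N}$.
\begin{enumerate}
\item[(a)] If $\nu>q$ or $r_N=o(\delta_N^q)$, then $\hat y_{N,r_N}\to h_{opt}$ in $E$.
\item[(b)] Conversely, if \emph{(A4)} holds and $\hat y_{N,r_N}\to h_{opt}$ in $E$, then $\nu>q$ or $r_N=o(\delta_N^q)$.
\item[(c)] Suppose that $\nu\le q$, that the knots are equispaced, and that $r_N\delta_N^{-q}\to\lambda$ with $0<2^q\lambda<\theta_*$. Then
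\[
\hat y_{N,r_N}\longrightarrow h_{2^q\lambda}\quad\text{in }E .
\]
Under \emph{(A4)}, this limit differs from $h_{opt}$.
\end{enumerate}
\end{thm}

\begin{proof}
In case (a), $\tau(N,r_N)\to0$ along the indices with $r_N>0$. The claim follows from Theorem~\ref{t1}(i) and Lemma~\ref{l1}(iii). For the other two parts, write $r=r_N$, $f=\hat y_{N,r}$, $A=A_{N,r}$ and $m=m_A$. Recall that $\|f-m\|\le r\to0$.

\medskip
\noindent\textit{Proof of (b).} Suppose that $\nu\le q$, and that $r\ge\lambda_0\delta^q$ along a subsequence, with $\lambda_0>0$. We show that $h_{opt}\in C_\theta$ for some $\theta>0$, which contradicts Lemma~\ref{l1}(iv). Constants may depend on $\lambda_0$. The defect of $A$ need not be small here, so we use the optimality conditions for $f$. The multipliers play the part of the pressure in a hard-core gas.

\smallskip
\textit{Step 1: multipliers.} The set $A$ is defined in $I_N$ by finitely many affine inequalities $\Lambda_k(u)\ge0$. The $\Lambda_k$ are the forms $D_j$ and the \emph{walls} $r\pm(u(t_j)-f(t_j))$. We discard the walls that are constant on $I_N$. No $D_j$ is constant on $I_N$, by Lemma~\ref{l2}(ii). Hence all the remaining inequalities are strict at some point of $A$. The function
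\[
\Psi(s)=\log P_N\{u:\Lambda_k(u)\ge-s_k\text{ for all }k\}
\]
is therefore finite near $0$. It is nondecreasing, and it is concave because $P_N$ is log-concave.

Moving the center $f$ amounts to moving $s$ in the subspace where the coordinates of the $D_j$ vanish and the two walls at each knot have opposite coordinates. On this subspace, $\Psi$ is maximal at $0$. By the Hahn--Banach theorem, there is a vector $\beta$ orthogonal to this subspace such that
\begin{equation}\label{super}
\Psi(s)\le\Psi(0)+\sum_k\beta_ks_k\quad\text{for all }s .
\end{equation}
Its coordinates are nonnegative. Denote by $p_j$ the coordinate of $D_j$, and by $\sigma_j$ the common coordinate of the two walls at $t_j$.

Taking a single coordinate $s_k=-t<0$ in \eqref{super} gives $P_A(\Lambda_k\ge t)\le e^{-\beta_kt}$. Integration yields $\beta_k\Lambda_k(m)\le1$. The two walls at a knot add up to $2r$. Hence, with $a_j=D_jm>0$,
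\begin{equation}\label{m1}
p_ja_j\le1,\qquad\sigma_j\le1/r .
\end{equation}
Next, let $h\in V_N$ and $t\in\mathbb R$, and choose $s_k=\Lambda_k(m+th)-\Lambda_k(m)$. The corresponding set is $A-th$. By \eqref{CM} and Jensen's inequality, $\Psi(s)-\Psi(0)\ge t(m,h)-t^2|h|^2/2$. The wall terms cancel in \eqref{super}. Letting $t\to0$ from both sides gives
\begin{equation}\label{m2}
(m,h)=\sum_jp_jD_jh,\qquad h\in V_N .
\end{equation}

\textit{Step 2: a small slack forces a large multiplier.} Call $j$ \emph{free} if $q\le j\le N-q$ and $\varphi_j\in V_N$. All but a bounded number of indices are free. We claim that for free $j$,
\begin{equation}\label{m3}
\frac1{a_{j-1}+a_j}\lesssim1+\sum_{k=j-q}^jp_k .
\end{equation}
We may assume that $\bar a_j:=a_{j-1}+a_j\le1$. The numbers $D_{j-1}\varphi_j$ and $D_j\varphi_j$ have opposite signs and absolute values at least $\delta^{-q}$. For $u\in A$, the interval $\{t:u+t\varphi_j\in A\}$ thus has length at most $\delta^q(D_{j-1}u+D_ju)$. By Markov's inequality, this length is at most $2\bar a_j\delta^q$ with $P_A$-probability at least $1/2$.

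The conditional law of $P_A$ on such an interval is a truncated Gaussian law. The standard deviation before truncation is $|\varphi_j|^{-1}\gtrsim\delta^\nu\ge\delta^q$, by Lemma~\ref{l2}(iii). When the length is at most $2\bar a_j\delta^q$, the conditional density at one of the endpoints is at least a fixed fraction of its maximum. Indeed, either the maximum is at an endpoint, or the Gaussian mean lies in the interval. This endpoint value is therefore $\gtrsim1/(\bar a_j\delta^q)$. By Fatou's lemma,
\[
\liminf_{t\downarrow0}\frac1t\Big(\frac{P_N(A+[-t,t]\varphi_j)}{P_N(A)}-1\Big)\gtrsim\frac1{\bar a_j\delta^q}.
\]
The set $A+[-t,t]\varphi_j$ is contained in the set given by $s_k=t|\Lambda_k(m+\varphi_j)-\Lambda_k(m)|$. By \eqref{super} and \eqref{m1}, the left-hand side is therefore at most
\[
2\sigma_j+\sum_{k=j-q}^jp_k|D_k\varphi_j|\lesssim\delta^{-q}\Big(1+\sum_{k=j-q}^jp_k\Big).
\]
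This proves \eqref{m3}.

\smallskip
\textit{Step 3: the multipliers are bounded on average.} Take $h=g_N-m$ in \eqref{m2}, with $g_N$ as in \eqref{slater}. By \eqref{m1},
\[
\alpha\sum_jp_j-N\le(m,g_N-m)\le\tfrac12|g_N|^2-\tfrac12|m|^2 .
\]
Hence $\sum_jp_j\lesssim N$ and $|m|\lesssim\sqrt N$. Since $\delta\asymp1/N$, the measures giving mass $\delta p_j$ to $t_j$ have bounded total mass. Along a further subsequence, they converge weakly to a measure $\mu$ on $[0,1]$.

If $h$ is smooth and vanishes at the design points, then $T_Nh\in V_N$. By \eqref{m2} and Lemma~\ref{l1}(i),
\[
\int h^{(q)}\,d\mu=\lim_N\delta\,(m,T_Nh)=0 .
\]
Let $\psi\in\cC_c^\infty(0,1)$ be nonnegative, and let $F$ be its $q$-fold primitive starting from $0$, so that $\|F\|\le\int\psi$. Apply the last identity to $h=F-\sum_iF(x^{(i)})\chi_i$, with the functions $\chi_i$ of Section~\ref{lemmas}. This gives
\begin{equation}\label{m4}
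\int\psi\,d\mu=\sum_iF(x^{(i)})\int\chi_i^{(q)}\,d\mu\lesssim\int\psi .
\end{equation}

\textit{Step 4: passage to the limit.} Let $\psi_j$ be the minimum of $\psi$ on $[t_{j-1},t_{j+1}]$. With sums over the free indices,
\[
\Big(\delta\sum\psi_j\Big)^2\le\Big(\delta\sum\psi_j\bar a_j\Big)\Big(\delta\sum\frac{\psi_j}{\bar a_j}\Big).
\]
The lower limit of the left-hand side is at least $(\int\psi)^2$. By \eqref{m3} and \eqref{m4}, the upper limit of the last factor is $\lesssim\int\psi$. By \eqref{dist}, the other factor is $\lesssim\langle m^{(q)},\psi\rangle$, which tends to $\langle h_{opt}^{(q)},\psi\rangle$. Thus $\langle h_{opt}^{(q)},\psi\rangle\gtrsim\int\psi$, with a constant independent of $\psi$. This is the required contradiction.

\medskip
\noindent\textit{Proof of (c).} Put $\theta=2^q\lambda$. On equispaced knots, $|D_jv|\le2^qr\delta^{-q}$ whenever $\|v\|\le r$, and this bound tends to $\theta$. The functions $g_N$ of Lemma~\ref{l1}(ii) therefore satisfy $g_N+B_r\subset C$ for large $N$. By Proposition~\ref{p1},
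\begin{equation}\label{up}
\limsup_N|m|^2\le\limsup_N\cE_N(r)\le\|h_\theta\|_H^2 .
\end{equation}
By Lemma~\ref{l1}(iii) and the uniqueness of $h_\theta$, it suffices to show that every uniform limit point of $f$ belongs to $C_\theta$.

Fix $\eta\in(0,1)$. Constants may now depend on $\lambda$ and $\eta$. Call $j$ \emph{bad} if $\delta^qD_jf\le(2^q-\eta)r$. We claim that the number of bad indices is bounded. It is enough to bound the size of a family $\mathcal J$ of bad indices whose blocks $\{j,\dots,j+q\}$ are disjoint and contain only free indices.

By \eqref{up}, $P_N(A)\gtrsim\gamma(B_r)$. For free $k$ and $M>0$, Proposition~\ref{p1}(i) gives
\[
P_N\big(A\cap\{u:\pm(u,\varphi_k)\ge M|\varphi_k|\}\big)\le e^{-M^2/2}\gamma(B_r),
\]
because the mean of this set, if it has positive measure, is at distance at least $M$ from $\kappa_N$. We can thus fix $M$ so that, for every $j\in\mathcal J$, the set
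\[
S_j=\{u\in A:\ |(u,\varphi_k)|\le M|\varphi_k|\text{ for }j\le k\le j+q\}
\]
has $P_N(S_j)\ge P_N(A)/2$.

Consider the cube $\prod_{k=j}^{j+q}[f(t_k)-r,f(t_k)+r]$. At one of its vertices, $\delta^qD_j$ equals $\delta^qD_jf-2^qr\le-\eta r$. Hence $D_j<0$ on the subcube of side $2^{-q-1}\eta r$ at this vertex. Let $S_j'$ be the set of functions obtained from elements of $S_j$ by moving their values at $t_j,\dots,t_{j+q}$ to arbitrary points of this subcube.

Such a move changes $|u|^2$ by a bounded amount, since $u\in S_j$ and $r|\varphi_k|\lesssim r\delta^{-\nu}\lesssim1$. The subcube has a fixed fraction of the volume of the cube. By Fubini's theorem,
\[
P_N(S_j')\gtrsim P_N(S_j)\gtrsim\gamma(B_r).
\]
On $S_j'$ we have $D_j<0$, and $D_{j'}\ge0$ for all other $j'\in\mathcal J$. The sets $S_j'$ are therefore disjoint. They lie in $I_N\cap B(f,r)$, whose measure is at most $\gamma(B_r)$ by Proposition~\ref{p1}(i). This bounds the size of $\mathcal J$ and proves the claim.

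At every index, $D_jf\ge D_jm-2^qr\delta^{-q}\ge-\theta-o(1)$. The bad indices thus make a negligible contribution to \eqref{dist}. For nonnegative $\psi\in\cC_c^\infty(0,1)$ we obtain
\[
\liminf_N\langle f^{(q)},\psi\rangle\ge(2^q-\eta)\lambda\int\psi .
\]
As $\eta$ is arbitrary, every limit point of $f$ lies in $C_\theta$. The last assertion of (c) follows from Lemma~\ref{l1}(iv).
\end{proof}

\paragraph{Comments}
Common kernels fall on both sides of the threshold. With the Mat\'ern $5/2$ kernel, any $r_N\to0$ is allowed for both constraints. With the Mat\'ern $3/2$ kernel, this remains true for monotonicity, but an active convexity constraint requires $r_N=o(\delta_N^2)$.

If the design points are knots, the proof of Theorem~\ref{t1}(i) uses only (A2), the continuous inclusion $H\subset W^{\nu+1/2,2}$, and a function $g\in H\cap I\cap C_\alpha$ with $\alpha>0$. Given such a $g$, the upper bounds thus hold for the Gaussian kernel, with every $\nu$.

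\subsection{Technical lemmas}\label{lemmas}

Both lemmas assume (A1)--(A3). Fix smooth functions $\chi_1,\dots,\chi_n$ such that $\chi_i=1$ near $x^{(i)}$ and $\chi_i=0$ near the other design points. For $h\in H$, put
\[
T_Nh:=\pi_Nh+\sum_i(h-\pi_Nh)(x^{(i)})\,\pi_N\chi_i .
\]

\begin{lem}\label{l1}
\begin{enumerate}
\item[(i)] For large $N$, $T_Nh$ agrees with $h$ at the design points. For fixed $h\in H$, we have $|T_Nh|\le\|h\|_H+o(1)$ and $\max_j|D_jT_Nh-D_jh|\to0$.
\item[(ii)] Let $0\le\theta<\theta_*$. Then $h_\theta$ exists and is unique. For every $\eta>0$, there are $\theta'>\theta$ and, for large $N$, functions $g_N\in I_N$ with $\min_jD_jg_N\ge\theta'$ and $|g_N|\le\|h_\theta\|_H+\eta$.
\item[(iii)] If $v_N\in I_N$ and $|v_N|$ is bounded, then $(v_N)$ is relatively compact in $E$. The limit $h$ of a convergent subsequence lies in $H\cap I$, and $\|h\|_H\le\liminf|v_N|$ along this subsequence. Moreover, $\hat y_N\to h_{opt}$ in $E$ and $|\hat y_N|\to\|h_{opt}\|_H$.
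\item[(iv)] Under \emph{(A4)}, there is a smooth $w\in I$ with $\|w\|_H<\|h_{opt}\|_H$, and $h_{opt}\notin C_\theta$ for every $\theta>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For large $N$, $\pi_N\chi_i$ and $\chi_i$ agree at the design points. The coefficients $(h-\pi_Nh)(x^{(i)})$ tend to $0$, and $|D_j\chi_i|\le\|\chi_i^{(q)}\|$. It remains to use \eqref{norm}.

(ii) Fix $\theta_1\in(\theta,\theta_*)$. The vectors $(g(x^{(i)}))_i$, with $g$ smooth and $g^{(q)}\ge0$, form a convex subset of $\mathbb R^n$. Its closure contains every vector whose divided differences of order $q$ are nonnegative: interpolate by a broken line in $C$ and take its Bernstein polynomials. A convex subset of $\mathbb R^n$ contains the interior of its closure. Applying this to the data of $y(x)-\theta_1x^q/q!$, we find a smooth $g\in I$ with $g^{(q)}\ge\theta_1$.

The closed convex set $H\cap C_\theta\cap I$ is thus nonempty, so $h_\theta$ exists and is unique. By (i), we can take $g_N=T_N((1-t)h_\theta+tg)$ with a small fixed $t>0$, and $\theta'=\theta+t(\theta_1-\theta)/2$.

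(iii) This is the compactness argument of \cite{BGM}. By \eqref{norm}, $v_N=\pi_N\tilde v_N$ with $\|\tilde v_N\|_H=|v_N|$. Every subsequence of $(\tilde v_N)$ has a further subsequence converging weakly in $H$ to some $h$. The inclusion $H\subset E$ is compact, so the convergence is uniform. Then $\|v_N-h\|\le\|\tilde v_N-h\|+\|\pi_Nh-h\|\to0$, and the norm inequality is weak lower semicontinuity. By (ii), $\limsup|\hat y_N|\le\|h_{opt}\|_H$. Since $C$ is closed, every limit point of $\hat y_N$ is $h_{opt}$, and the norms converge.

(iv) By (A4), $\|\kappa\|_H<\|h_{opt}\|_H$. Approximate $\kappa$ in $H$ by smooth functions, and correct their values at the design points with the $\chi_i$. This gives $w$. If $h_{opt}\in C_\theta$ with $\theta>0$, then $(1-t)h_{opt}+tw\in C\cap I$ for small $t>0$. This function has smaller norm than $h_{opt}$, which is impossible.
\end{proof}

For the second lemma we use the following results on centered Gaussian random elements of $E$ and closed symmetric convex sets $S,S'\subset E$.
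\begin{itemize}
\item If the covariance of $Z$ is at most that of $Z'$, as a quadratic form, then $\PP(Z\in S)\ge\PP(Z'\in S)$ \cite[Theorem 3.3.6]{Bog}.
\item The Gaussian correlation inequality $\PP(Z\in S\cap S')\ge\PP(Z\in S)\PP(Z\in S')$ holds \cite{Roy,LM}. The use of such inequalities under small-ball conditioning appears in \cite{SZ}.
\item A Mat\'ern process $U$ of smoothness $\nu$ has paths in the H\"older space $\cC^s$ for $s<\nu$ \cite{VZ}. By Fernique's theorem \cite[Theorem 2.8.5]{Bog}, $\|U\|_{\cC^s}$ has a Gaussian tail.
\end{itemize}

\begin{lem}\label{l2}
There are constants $c_1,c_2,c_3>0$ such that the following holds for all large $N$ and all small $r>0$.
\begin{enumerate}
\item[(i)] If $\tau<1$, the set $S=\{v\in B_r:\max_j|D_jv|\le c_1\tau\}$ satisfies $\gamma(S\mid B_r)\ge1-r$.
\item[(ii)] For every $j$ and every $\ell$ with $\delta\le\ell\le\max(\delta,r^{1/\nu})$,
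\[
\gamma\big(|D_j|\ge c_2r\ell^{-q}\ \big|\ B_r\big)\gtrsim\exp(-c_3r^2\ell^{-2\nu}).
\]
\item[(iii)] $|\varphi_j|\lesssim\delta^{-\nu}$ for every $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Z=Y-\EE(Y\mid Y^N(x^{(i)}),\,1\le i\le n)$. Then $\pi_NZ$ has law $\gamma$, and the covariance of $Z$ is at most that of $Y$.

Fix an integer $k\ge\nu+1/2$, and let $\Pi$ be the $L^2(0,1)$ projection on polynomials of degree at most $k$. For an interval $J=[x,x+|J|]\subset[0,1]$, put $z_J(t)=z(x+t|J|)$ and $R_Jz=z_J-\Pi z_J$. The Bramble--Hilbert lemma, valid also for fractional orders \cite{DS}, bounds the $W^{\nu+1/2,2}$ norm of $R_Jz$ by a constant times the top-order seminorm of $z_J$. By scaling,
\[
\|R_Jz\|_{W^{\nu+1/2,2}}\lesssim|J|^\nu\|z\|_H .
\]
The standard deviation of a continuous linear form of a centered Gaussian element is its supremum on the unit ball of the RKHS. Hence the covariance of $R_JZ$ is at most a constant times that of $|J|^\nu U$. For a fixed noninteger $s\in(0,\nu)$, the three results above give $c>0$ such that
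\begin{equation}\label{loc1}
\PP\big(\|R_JZ\|_{\cC^s}>t|J|^\nu\ \big|\ \pi_NZ\in B_r\big)\lesssim e^{-ct^2},\qquad t>0 .
\end{equation}
If $|J|\ge4k^2\delta$, Markov's inequality for polynomials bounds a polynomial of degree at most $k$ on $J$ by twice its largest absolute value at the knots in $J$. On the event $\pi_NZ\in B_r$, it follows that
\begin{equation}\label{loc2}
\|Z_J\|_{\cC^s}\lesssim r+\|R_JZ\|_{\cC^s}.
\end{equation}

(i) If $\tau=r\delta^{-q}$, then $S=B_r$ for a suitable $c_1$, by (A2). Otherwise $\nu>q$ and $\tau=r\ell^{-q}$, where $\ell=(r^2/\log(1/r))^{1/(2\nu)}>\delta$. Cover $[0,1]$ by $O(1/\ell)$ intervals of length $4k^2\ell$. On each of them, apply \eqref{loc1} and \eqref{loc2} with $s\in(q,\nu)$ and $t=M\sqrt{\log(1/r)}$, so that $t\ell^\nu=Mr$. For a large constant $M$, a union bound gives $\|Z^{(q)}\|\lesssim r\ell^{-q}$ with conditional probability at least $1-r$. This proves (i).

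(ii) Let $S'$ be the set of $v\in B_r$ with $|v(t_i)|\le r/2$ at all knots within $12\ell$ of $t_j$. We first show that
\begin{equation}\label{room}
\gamma(S')\gtrsim\gamma(B_r).
\end{equation}
By \eqref{PL}, it suffices to find a compact set $T\subset B_r$ with $\gamma(T)\gtrsim\gamma(B_r)$, any two elements of which differ by at most $r$ at these knots.

If $\ell=\delta$, the number of these knots is bounded. We split $B_r$ according to the signs of the values at them, and take a piece of largest measure. Otherwise $\ell^\nu\le r$. Choose an interval $J\subset[0,1]$ of length $24k^2\ell$ containing these knots, and $s<\min(\nu,1)$. By \eqref{loc1} and \eqref{loc2}, $Z_J/r$ lies in a fixed ball of $\cC^s$ with conditional probability at least $1/2$. This ball is covered by a fixed number of uniform balls of radius $1/2$. One of them has conditional probability $\gtrsim1$, and the bounds it imposes at the knots of $J$ define $T$. This proves \eqref{room}.

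Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\xi(x)=(x-t_j)/\ell$. Since $\ell$ is small, at most one design point lies within $13\ell$ of $t_j$. Define
\[
b_0=\begin{cases}
\chi(\xi/2)\,\xi^q&\text{if no design point is within $5\ell$ of $t_j$,}\\
\chi(\xi/6)\,\big(\xi^q-\pi_N(\xi^q)(x^{(i)})\big)&\text{if }|x^{(i)}-t_j|\le5\ell .
\end{cases}
\]
In both cases $\pi_Nb_0\in V_N$, $\|b_0\|\le180$, $D_jb_0=q!\,\ell^{-q}$, and $b_0$ vanishes at distance $12\ell$ or more from $t_j$. By scaling and (A1), $\|b_0\|_H\lesssim\ell^{-\nu}$. Thus $b=(r/360)\pi_Nb_0$ satisfies
\[
S'+b\subset B_r,\qquad|b|\lesssim r\ell^{-\nu},\qquad D_jb\ge2c_2r\ell^{-q},\qquad c_2=1/720 .
\]
Let $S''=S'\cap\{|D_j|\le c_2r\ell^{-q}\}$. Both $S'\setminus S''$ and $S''+b$ are contained in $B_r\cap\{|D_j|\ge c_2r\ell^{-q}\}$. By \eqref{sym}, one of them has measure at least $\frac12e^{-|b|^2/2}\gamma(S')$. With \eqref{room}, this proves (ii).

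(iii) The hat function $\varphi_j$ is the image under $\pi_N$ of $\chi(2\varrho(\cdot-t_j)/\delta)$. By scaling, this function has norm $\lesssim\delta^{-\nu}$ in $H$. Apply \eqref{norm}.
\end{proof}

\section{Illustrations}\label{ill}

\paragraph{An explicit limit on the threshold}
Take $K(x,x')=e^{-|x-x'|}$, so that $\nu=1/2$ and
\[
2\|h\|_H^2=h(0)^2+h(1)^2+\int_0^1(h^2+h'^2).
\]
Impose monotonicity, with the data $y(0)=4$ and $y(1)=5$. Then $\theta_*=1$. Assumption (A4) holds because $\kappa'(0)=(5-4\cosh1)/\sinh1<0$. For $0\le\theta<1$,
\[
h_\theta(x)=\begin{cases}
4+\theta x,&x\le s,\\
(4+\theta s)\cosh(x-s)+\theta\sinh(x-s),&x\ge s,
\end{cases}
\]
where $s\in(0,1)$ is chosen by continuity so that $h_\theta(1)=5$. Indeed, this function is feasible. Any feasible $h$ satisfies $h\ge h_\theta$ on $[0,s]$, and integration by parts gives
\[
2(h_\theta,h-h_\theta)_H=\int_0^sh_\theta\,(h-h_\theta)\ge0 .
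\]
On the knots $j/N$, the MAP estimators therefore converge to a function that starts with a flat piece. With the tolerance $r_N=\lambda/N$, where $0<\lambda<1/2$, the limit starts with a segment of slope $2\lambda$.

\paragraph{A kernel outside the Mat\'ern scale}
When $\nu>q$, our assumptions imply (H1). For a general kernel, (H1) and (H2) do not allow arbitrary tolerances $r_N\to0$, even if the constraint has positive probability.

Let $F\subset[0,1]$ be compact and nowhere dense, of measure $1/2$, and let $(z_i)_{i\ge0}$ be dense in $F$. For $k\ge2$, let $i(k)$ be the exponent of $2$ in $k$. Choose inductively disjoint closed intervals $J_k\subset(0,1)\setminus F$ of positive length, lying within $1/k$ of $z_{i(k)}$. With a Brownian motion $W$ and standard normal variables $\xi_k$, all independent, put
\[
Y(x)=\xi_0+\int_0^x\Big(\xi_1+W(t)+\sum_{k\ge2}\frac{\xi_k}{\sqrt{2\log k}}\,\mathbf 1_{J_k}(t)\Big)\,dt .
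\]
Impose monotonicity and the single datum $y(0)=0$. The kernel is definite, and the functions in the unit ball of $H$ are uniformly Lipschitz. Hence $g(x)=x$ satisfies (H1). Also $\hat y_N=h_{opt}=0$.

The sum in the integrand is almost surely bounded, and it is independent of $\xi_1$, as is $W$. So the event $\{Y\in C\}$ has positive probability. By the Borel--Cantelli lemma, $\liminf\xi_k/\sqrt{2\log k}=-1$ almost surely along each progression $\{k:i(k)=i\}$. On $\{Y\in C\}$ we thus have $\xi_1+W(z_i)\ge1$ for all $i$, and then $\xi_1+W\ge1$ on $F$. Consequently $Y(1)\ge1/2$ almost surely under the posterior, and $h_{opt}$ is not even in its support.

The indicators of $\{Y^N\in C\}$ converge to that of $\{Y\in C\}$, so the discrete posteriors converge weakly to this posterior. For fixed $r\in(0,1/8)$, the largest mass they give to a ball of radius $r$ stays bounded below, while the mass of $\{f:f(1)\le3/8\}$ tends to $0$. Hence $\hat y_{N,r}(1)\ge1/4$ for large $N$. A diagonal argument gives $r_N\to0$ with $\hat y_{N,r_N}\not\to h_{opt}$.

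\section{Conclusion}

The correspondence of \cite{BGM} extends from the MAP estimator to Bayes estimators with a vanishing tolerance. For boundedness constraints, no relation between the tolerance and the mesh is needed. For active monotonicity or convexity constraints and kernels of Mat\'ern type, the extension holds exactly when $\nu>q$ or $r_N=o(\delta_N^q)$, and the gap between the optimal values then has the exact order $\tau$. On the threshold, the Bayes estimators correspond to a different constrained interpolation problem.

Two questions remain open here. We do not know whether the bound $\sqrt\tau$ on $\|\hat y_{N,r}-\hat y_N\|$ is optimal. Also, when $\nu\le q$, (A4) holds and $2^q\lambda\ge\theta_*$, Theorem~\ref{t2} excludes convergence to $h_{opt}$ but does not identify a limit.

\end{document}
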